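# Asymptotic bipartite discrimination of independently prepared quantum states is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akibue and Kato showed that an entropy threshold determines whether two parties, using local operations and classical communication (LOCC), can identify a long sequence of independently prepared Bell states. Their result refuted a parallel repetition conjecture for games with classically communicating players. We prove that no algorithmic criterion exists for general ensembles. From any Turing machine we compute a finite set of equiprobable orthogonal bipartite pure states, whose dimension depends on the machine. If the machine halts, LOCC identifies $N$ independent samples with certainty for all large $N$. Otherwise every LOCC measurement, with any number of rounds, succeeds with probability at most $2^{-N}$. It follows that no algorithm decides whether a given two-player LOCC game obeys the parallel repetition conjecture, and that the asymptotic entanglement cost of state discrimination cannot be computed to within any additive constant.

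## I. Introduction

Orthogonal states of a bipartite system can always be distinguished by a joint measurement, but often not by LOCC [1,2]. Akibue and Kato [3] asked what becomes of this nonlocality when $N$ states are drawn independently and all must be identified. For Bell states with prior $\mathbf p$, the optimal success probability tends to $1$ if $H(\mathbf p)<1$ and decays exponentially if $H(\mathbf p)>1$. The first case gives a counterexample to parallel repetition for classically communicating players, a question raised by Ben-Or, Hassidim and Pilpel [4]. Akibue and Kato related their threshold to state merging and left more general ensembles open.

In this paper we show that, for general ensembles, telling these two behaviours apart is at least as hard as the halting problem. This holds for two parties and equiprobable orthogonal pure states, with the local dimensions part of the input. The two cases are separated by a linear amount of entanglement, so the asymptotic entanglement cost is also uncomputable.

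Several earlier results are close to ours. Yu, Duan and Ying [5] discovered catalysis in local discrimination; see also [6], and [7] for the entanglement cost of measurements. Bhattacharyya, Mančinska and Zhao [8] gave quantum games for non-communicating players whose value rises to $1$ under repetition. These works do not address decidability. Quantum capacity was recently shown to be uncomputable [9], but that setting has no free two-way communication.

Our source of undecidability is $\mathrm{MIP}^*=\mathrm{RE}$ [10], in the three-colouring form of Culf and Mastel [11] and Harris [12]. Two obstacles prevent a direct reduction. LOCC players can announce their questions, and they have bounded entanglement per sample, whereas a winning strategy may need an uncomputably large dimension. Our ensemble forces the parties to answer a colouring question before they learn which question may be disclosed. After that disclosure, they can recover all but a fixed amount of their entanglement for the next sample.

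The main difficulty is to enforce this order against protocols that process all samples jointly and conceal when each is treated. We build on the stopping argument of [1] and on conditioning methods from direct product theorems [13,14]. We also use an auxiliary announcement inspired by density-restoring partitions [15] and entropy-efficient decompositions [16].

Section II defines the ensembles. Section III proves the exponential upper bound, and Section IV constructs the perfect measurement. Section V derives the undecidability results, and Section VI concludes. Three lemmas are proved in the appendices.

## II. Definitions and notations

Logarithms have base $2$. We write $H$, $I$ and $D$ for classical entropy, mutual information and relative entropy. The state $\Phi_J$ is maximally entangled with Schmidt rank $J$. A bipartite vector is identified with its coefficient matrix, and $\|\cdot\|_p$ is the Schatten norm.

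For an ensemble $\mathcal E$, let $\gamma^{(N)}(\mathcal E)$ be the supremum, over LOCC measurements, of the probability of identifying all of $N$ independent samples. Protocols have any finite number of rounds and outcomes; passing to the closure does not change the supremum. Let $\operatorname{cost}(\mathcal E)$ be the infimum of the rates $R\ge0$ for which the success probability tends to $1$ with the help of $\Phi_{\lceil2^{RN}\rceil}$.

### A. The colouring game

Let $\Gamma$ be a connected $d$-regular loopless multigraph with edge set $\mathcal X$ and vertex set $\mathcal Y$. Let $\Xi=\{(x,y):y\in x\}$, and let $\pi$ be uniform on $\Xi$. Both marginals of $\pi$ are uniform. Orient the edges and put
$$\mathcal R=\{(r_1,r_2)\in\mathbb Z_3^2:r_1\ne r_2\}.$$
Viewing $r\in\mathcal R$ as a colouring of $x$, write $r_{xy}$ for the colour of its endpoint $y$.

In the *colouring game*, $(x,y)$ is drawn from $\pi$. Alice receives $x$ and answers $r\in\mathcal R$. Bob receives $y$ and must answer $r_{xy}$. They cannot communicate. Let $\operatorname{val}(\Gamma)$ be the supremum of the winning probability over finite-dimensional entangled strategies.

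A *balanced quantum colouring* of dimension $D_0$ consists of projective measurements $\{E^y_c\}_{c\in\mathbb Z_3}$ and $\{E^x_r\}_{r\in\mathcal R}$ on $\mathbb C^{D_0}$ such that
$$\operatorname{rank}E^x_r=D_0/6,\qquad E^y_cE^x_r=\delta_{c,r_{xy}}E^x_r\quad(y\in x).\tag{1}$$

The following consequence of [10–12] is derived in Appendix A.

**Lemma 1.** *From a Turing machine one can compute such a multigraph $\Gamma$ and a rational $\varepsilon_0>0$ with the following properties. If the machine halts, $\Gamma$ has a balanced quantum colouring. Otherwise $\operatorname{val}(\Gamma)\le1-\varepsilon_0$.*

### B. The ensemble

Fix integers $n\ge2$ and $K,M\ge1$. Set
$$k=6dM,\qquad \mathcal K=\mathbb Z_3\times\{0,1\}^K,\qquad \mathbb G=\mathbb Z_3\times\mathbb Z_{2dM}.$$
Each party has three registers, with the following computational bases.

| | Question | Table | Pad (dimension $k$) |
|---|---|---|---|
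| Alice | $x\in\mathcal X$ | $a\in\mathbb Z_n^{\mathcal K}$ | $\alpha=(r,i,u)\in\mathcal R\times[d]\times[M]$ |
| Bob | $y\in\mathcal Y$ | $b=(b_0,b_1,b_2)\in(\{0,1\}^K)^3$ | $\beta\in\mathbb G$ |

A basis string with $y\in x$ determines, in turn, a colour difference, an address and a mode:
$$e=r_{xy}-\beta_1,\qquad \kappa=(e,b_e),\qquad z=a_\kappa.$$

Number the edges at each vertex $y$ by $\iota_{xy}\in[d]$. Fix a bijection $\lambda:\{\pm1\}\times[d]\times[M]\to\mathbb Z_{2dM}$ and put
$$\lambda_{xy}(r,i,u)=\bigl(r_{xy},\lambda(r_2-r_1,i,u)\bigr)\in\mathbb G.$$

To specify a state, first choose $\kappa=(e,w)$ and $z$. Put the entries $b_e$ and $a_\kappa$ in the states $|w\rangle$ and $|z\rangle$. Put every other table entry in any Fourier basis state. Next choose $g\in\mathbb G$ with $g_1=e$ and a character $\chi$ of $\mathbb G$.

If $z\ne0$, choose an edge $x$ and signs $(s_y)_{y\in x}\in\{(1,1),(1,-1)\}$. The questions and pads are in the state
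$$\frac1{\sqrt{2k}}\sum_{y\in x}\sum_\alpha s_y\,\chi(\lambda_{xy}(\alpha))\,|x,\alpha\rangle\,|y,\lambda_{xy}(\alpha)-g\rangle.\tag{2}$$
If $z=0$, choose a vertex $y$ and $i\in[d]$. The state is then
$$\frac1{\sqrt k}\sum_{x\ni y}\sum_{r,u}\chi(\lambda_{xy}(r,\iota_{xy},u))\,|x,(r,i,u)\rangle\,|y,\lambda_{xy}(r,\iota_{xy},u)-g\rangle.\tag{3}$$

For fixed $e$, each of the families (2) and (3) consists of $|\Xi|k^2/3$ orthonormal vectors. Hence all these choices together give an orthonormal basis of the subspace defined by $y\in x$. The ensemble $\mathcal E(\Gamma,n,K,M)$ consists of these vectors, each tensored with $\Phi_{k+1}$, with the uniform prior.

Measuring $x$ is harmless in (2) but disturbs (3), and the reverse holds for $y$. The mode says which case applies, and it is reached through $e$.

For $N$ samples, write $\xi=(x_j,y_j)_{j\le N}$ and $\omega=(\xi,a,b)$, where $a,b$ now collect the tables of all samples. Apart from the factor $\Phi_J$ with $J=(k+1)^N$, the state with label $m$ is
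$$\sum_\omega\sqrt{U_m(\omega)}\,|\omega\rangle|\varphi_{m,\omega}\rangle.\tag{4}$$
Under the distribution $U_m$, the entries $b_e$ and $a_\kappa$ of each sample are fixed. The other entries, which we call *unopened*, are uniform. The pair $\xi_j$ is uniform on a cell $\mathcal C_j$: the two incidences of one edge if $z_j\ne0$, or the $d$ incidences of one vertex if $z_j=0$. All these variables are independent.

The pad state $\varphi_{m,\omega}$ is maximally entangled of rank $k^Nd^{-\ell}$, where $\ell$ is the number of samples with $z_j=0$.

## III. Upper bound for LOCC measurements

**Theorem 1.** *From $\Gamma$ and $\varepsilon_0$ one can compute $n,K,M$ and a rational $c>0$ such that, if $\operatorname{val}(\Gamma)\le1-\varepsilon_0$, then*
$$\gamma^{(N)}(\mathcal E(\Gamma,n,K,M))\le2^{-cN}\qquad\text{for every }N\ge1.$$

We track the quantity $\|\Psi\|_p^2$ for some $1<p<2$. If $\{L_i\}$ are the Kraus operators of a local instrument, then
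$$\sum_i\|L_i\Psi\|_p^2\le\|\Psi\|_p^2.\tag{5}$$
Indeed, $\|L_i\Psi\|_p^2=\|\Psi^\dagger L_i^\dagger L_i\Psi\|_{p/2}$, and $\|\cdot\|_{p/2}$ is superadditive on positive matrices.

The hypothesis on $\Gamma$ enters only through the next lemma, proved in Appendix B.

**Lemma 2.** *From $\Gamma$ and $\varepsilon_0$ one can compute rationals $p\in(1,2)$ and $\varepsilon>0$ such that the following holds if $\operatorname{val}(\Gamma)\le1-\varepsilon_0$. Let $\Psi$ be any matrix. Let $\{\Pi_{x,r}\}$ and $\{\Pi'_{y,c}\}$ be orthogonal decompositions of the identity on its rows and columns, and put*
$$T_{xy}\Psi=\sqrt{|\mathcal X||\mathcal Y|}\sum_r\Pi_{x,r}\Psi\,\Pi'_{y,r_{xy}}.$$
*Then $\mathbb E_\pi\|T_{xy}\Psi\|_p\le2^{-\varepsilon}\|\Psi\|_p$.*

Fix a protocol with success probability $\gamma>0$, and define $\delta$ and $\sigma$ by
$$2^{\delta N}=\frac{J}{k^N\gamma},\qquad \sigma=\frac2p-1.$$
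By refining and padding the protocol, we may assume that it has $T$ rounds, each consisting of a message from Alice followed by one from Bob. We may also assume that every outcome has one Kraus operator and is announced, and that the last measurements have rank one.

A full transcript $t$ then determines a guess $m(t)$ and a product linear functional. Restricted to $\omega$, its two factors are $k^N\times J$ matrices $A_t(x,a)$ and $B_t(y,b)$. With $P(\omega)$ the uniform distribution, define
$$\Psi_{t,\omega}=\frac{\sqrt{P(\omega)}}{k^N\sqrt J}A_tB_t^{\mathsf T},\qquad
P_0(t,\omega)=P(\omega)\frac{\|A_t\|_2^2\|B_t\|_2^2}{k^{2N}J^2}.$$

The numbers $\|\Psi_{t,\omega}\|_2^2$ sum to $1$: they describe the protocol on classical input $\omega$, maximally mixed pads and $\Phi_J$. The distribution $P_0$ describes the same experiment with $\Phi_J$ replaced by a maximally mixed state. Under $P_0$, the law of each message depends only on the past and on the speaker's part of $\omega$.

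From now on $e_j,\kappa_j,z_j,\mathcal C_j$ and $\ell$ refer to the guess $m(t)$. Given $\xi$, let $\Pi_e$ project the pads onto the subspace where $r_{xy}-\beta_1=e_j$ in every sample $j$.

**Lemma 3.** *There is a distribution $Q(t,\omega)$ such that*
$$D(Q\|P_0)\le\delta N,\qquad \mathbb E_Q\,D\bigl(Q(\cdot|t)\,\|\,U_{m(t)}\bigr)\le\delta N,\tag{6}$$
$$\mathbb E_Q\log\frac{\|\Pi_e\Psi_{t,\omega}\|_p^2}{J^\sigma Q(t,\omega)}\ge-\delta N-\mathbb E_Q[\ell]\log d.\tag{7}$$

*Proof.* Write $U=U_{m(t)}$ and $G=|\langle\overline{\varphi_{m(t),\omega}},\Psi_{t,\omega}\rangle|$. Put $S_t=\sum_\omega\sqrt U\,G$ and $S=\sum_tS_t^2$. Each label has prior $P(\omega)/k^{2N}$, so (4) and the triangle inequality give $\gamma\le S$. Define $Q(t,\omega)=S_t\sqrt U\,G/S$. Then
$$Q(t,\omega)\,Q(\omega|t)=UG^2/S\le UG^2/\gamma.\tag{8}$$

We have three bounds on $G$:
$$G^2\le\frac{J}{k^N}P_0(t,\omega)\,d^\ell\nu_t(\omega),\qquad
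G^2\le\|\Psi_{t,\omega}\|_2^2,\qquad
G^2\le\Bigl(\frac{d^\ell}{k^N}\Bigr)^\sigma\|\Pi_e\Psi_{t,\omega}\|_p^2.$$
Here $\nu_t(\omega)$ is the fraction of $\|B_t\|_2^2$ in the rows on which Bob's half of $\varphi_{m(t),\omega}$ is supported. All three follow from Hölder's inequality and the flat spectrum of $\varphi$. The first also uses $\|AB^{\mathsf T}\|_1\le\|A\|_2\|B\|_2$, and the third uses $\Pi_e\varphi=\varphi$.

As the edges in the samples with $z_j=0$ range over their $d^\ell$ possibilities, these row sets are disjoint by (3), while $B_t$ is unchanged. Thus $\sum_\omega Ud^\ell\nu_t\le1$.

Insert each bound into (8), take logarithms and average over $Q$. The first gives
$$D(Q\|P_0)+\mathbb E_QD\bigl(Q(\cdot|t)\|Ud^\ell\nu_t\bigr)\le\delta N.$$
The second gives
$$D\bigl(Q\,\big\|\,\|\Psi\|_2^2\bigr)+\mathbb E_QD(Q(\cdot|t)\|U)\le\delta N.$$
All four divergences are nonnegative, which proves (6). The third bound gives (7) in the same way, since $\sigma<1$. ∎

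We next enlarge the transcript, for the analysis only. Add finite random variables $Z_0$ before the first round and $Z_s$ after round $s$. Each is drawn from a kernel $R_s(\cdot\,|\,b,\text{past})$, where the past consists of the earlier messages and $Z$'s. We keep the name $Q$ for the extended distribution. Let $F_s$ be the enlarged transcript up to and including $Z_s$.

Given stopping times $\tau_j$ for $(F_s)$, write $i\prec j$ if $(\tau_i,i)$ precedes $(\tau_j,j)$ lexicographically. Let $q_j$ be the conditional law of $\xi_j$ given $F_{\tau_j}$ and $(\xi_i)_{i\prec j}$.

The next lemma says that, for most samples, $e_j$ is known while the questions are still hidden. It is proved in Appendix C.

**Lemma 4.** *Let $K\ge2^{12}$ and $\eta=K^{-1/12}$. There are a constant $C$, computable from $\Gamma$, and $\delta_0>0$, computable from $\Gamma,n,K$, with the following property. If (6) holds with $\delta\le\delta_0$, there are kernels $R_s$, stopping times $\tau_j\le T$ and guesses $\hat e_j$ determined by $F_{\tau_j}$ such that, on average over $j$,*
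$$Q(\hat e_j\ne e_j)\le C\eta,\qquad Q(z_j=0)\le\frac1n+C\eta,\qquad \mathbb E_QD(q_j\|\pi)\le Cn\eta.$$

*Proof of Theorem 1.* Suppose $\delta\le\delta_0$ and $C\eta\le1/2$. Let $o=(e_j-\hat e_j)_{j\le N}$. With $h_2$ the binary entropy, Fano's inequality gives
$$H(o)\le N\bigl(h_2(C\eta)+C\eta\bigr).\tag{9}$$

For each value of $o$ we construct a tree of unnormalized bipartite vectors. At the root the parties share $\Phi_J$. Every question, table and pad register is maximally entangled with a reference register on the same side. The root therefore has $\|\Psi\|_p^2=J^\sigma$. There are three kinds of step.

1. A message applies its Kraus operator.
2. A variable $Z_s$ applies $\sum_b\sqrt{R_s(Z_s|b,\text{past})}\,|b\rangle\langle b|$ to Bob's table reference.
3. After round $\tau_j$, in the order $\prec$, we branch over $\xi_j=(x,y)\in\Xi$. We apply $\sqrt{\pi(x,y)|\mathcal X||\mathcal Y|}\,\langle x|\langle y|$ to the question references of sample $j$. We also project its pad references onto $r_{xy}-\beta_1=\hat e_j+o_j$.

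Traverse the tree according to $Q(\cdot|o)$. At a node $\Psi$, let $q$ be the law of the next step, and let $\Psi_i$ be the children. For the first two kinds, (5) and Jensen's inequality give
$$\sum_iq(i)\log\frac{\|\Psi_i\|_p^2}{q(i)\|\Psi\|_p^2}\le0.$$
For the third kind, $\|\Psi_{xy}\|_p^2=\pi(x,y)\|T_{xy}\Psi\|_p^2$, where Bob's colour is $\beta_1+\hat e_j+o_j$. We use Lemma 2 and the inequality $\mathbb E_q\log f\le\log\mathbb E_\pi f+D(q\|\pi)$. The same sum is now
$$2\,\mathbb E_q\log\frac{\|T_{xy}\Psi\|_p}{\|\Psi\|_p}-D(q\|\pi)\le-2\varepsilon+D(q\|\pi).$$

Here $q$ is $q_j$ further conditioned on $o$. By the chain rule along the tree, this conditioning increases the total expected divergence by at most $H(o)$. Also, $o$ is a function of $F_T$, so the probability of a path is $Q(F_T,\xi)/Q(o)$. Summing over the steps yields
$$\mathbb E_Q\log\frac{\|\Psi_{\rm leaf}\|_p^2}{J^\sigma Q(F_T,\xi)}\le-2\varepsilon N+Cn\eta N+2H(o).\tag{10}$$

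The operations on references commute with the protocol. Measuring the table references at a leaf and applying (5) therefore gives
$$\|\Psi_{\rm leaf}\|_p^2\ge\sum_{a,b}\Bigl(\prod_sR_s\Bigr)\|\Pi_e\Psi_{t,\omega}\|_p^2.$$
Since $Q(F_T,\xi)=\sum_{a,b}(\prod_sR_s)Q(t,\omega)$, the log-sum inequality shows that the left side of (10) is at least the left side of (7). With (9) and Lemma 4, we obtain
$$2\varepsilon\le\delta+\frac{\log d}{n}+\Bigl[C\eta\log d+Cn\eta+2h_2(C\eta)+2C\eta\Bigr].\tag{11}$$

Choose $n\ge2$ with $(\log d)/n\le\varepsilon/2$. Then choose $K\ge2^{12}$ so that $C\eta\le1/2$ and the bracket is at most $\varepsilon/2$. Now (11) forces $\delta\ge\varepsilon$. Hence every protocol satisfies $\delta\ge\delta_1:=\min\{\delta_0,\varepsilon\}$, that is,
$$\gamma\le\bigl((1+1/k)\,2^{-\delta_1}\bigr)^N.$$
The number $\delta_1$ does not depend on $M$. Choose $M$ with $1+1/k\le2^{\delta_1/2}$, and take a positive rational $c\le\delta_1/2$. ∎

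## IV. Construction of a perfect LOCC measurement

**Theorem 2.** *If $\Gamma$ has a balanced quantum colouring of dimension $D_0$, then $\gamma^{(N)}(\mathcal E(\Gamma,n,K,M))=1$ whenever $(1+1/k)^N\ge2dMD_0$. The measurement leaves a maximally entangled state of rank at least $(1+1/k)^N-dMD_0$.*

*Proof.* We first identify one sample using $\Phi_{D_0}\otimes\Phi_{dM}$ and return $\Phi_{D_0/6}$.

*Step 1.* Alice performs a form of remote state preparation [17]. Let $W_v$ range over the $D_0^2$ Weyl operators. On $x$, $r$ and her half of $\Phi_{D_0}$, she applies the instrument
$$L_v=\frac{\sqrt6}{D_0}\sum_{x,r}|x\rangle\langle x|\otimes\langle r|\otimes(W_vE^x_r)^{\mathsf T}.$$
It is complete because, for each $x$, the $E^x_r$ are orthogonal and $\sum_vW_vE^x_rW_v^\dagger=(D_0^2/6)\mathbb I$. She announces $v$, and Bob applies $W_v^\dagger$. The resulting map is the isometry
$$|x,r\rangle\,\Phi_{D_0}\longmapsto|x\rangle\,\sqrt6\,(\mathbb I\otimes E^x_r)\Phi_{D_0}.$$

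*Step 2.* Bob measures the projectors
$$\sum_{y,\beta}|y,\beta\rangle\langle y,\beta|\otimes E^y_{\beta_1+e},\qquad e\in\mathbb Z_3.$$
By (1), he obtains the correct $e$ without disturbing the state. He reads $b_e$, measures his other entries in the Fourier basis, and announces $\kappa$. Alice reads $a_\kappa$, measures her other entries in the Fourier basis, and announces $z$.

*Step 3.* If $z\ne0$, Alice measures and announces $x$. If $z=0$, Bob measures and announces $y$, and Alice measures $i$. These outcomes are deterministic.

*Step 4.* Choose unitaries $O_x$ with $O_xE^x_rO_x^\dagger=|r\rangle\langle r|\otimes\mathbb I$. Then
$$(\overline{O_x}\otimes O_x)\sqrt6\,(\mathbb I\otimes E^x_r)\Phi_{D_0}=|r\rangle|r\rangle\,\Phi_{D_0/6}.$$
Alice applies $\overline{O_x}$, controlled on $x$, measures her copy of $r$ in a Fourier basis, and announces the result. She uses $\Phi_{dM}$ to teleport $(i,u)$ if $z\ne0$, or $(\iota_{xy},u)$ if $z=0$. Bob now holds $x$ in either case. He applies $O_x$ and corrects the phase caused by Alice's measurement. He then holds all the unmeasured registers of (2) or (3) and identifies the state.

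This procedure divides the rank of the shared resource by exactly $6dM=k$.

For $N$ samples, the parties pool their copies of $\Phi_{k+1}$ and treat the samples in turn. Before each one, they lower the rank to the largest available multiple of $dMD_0$, which is a deterministic LOCC operation [18]. The ranks satisfy $J_{j+1}\ge(J_j-dMD_0)/k$, and so
$$J_j\ge(k+1)^Nk^{-j}-dMD_0.$$
Under the hypothesis on $N$, this is at least $dMD_0$ for every $j\le N$. ∎

## V. Undecidability and the parallel repetition conjecture

All our amplitudes are roots of unity divided by square roots of integers. The ensembles therefore have exact finite descriptions.

**Theorem 3.** *From a Turing machine one can compute a finite ensemble $\mathcal E$ of equiprobable orthogonal bipartite pure states such that:*

1. *if the machine halts, $\gamma^{(N)}(\mathcal E)=1$ for all sufficiently large $N$;*
2. *otherwise, $\gamma^{(N)}(\mathcal E)\le2^{-N}$ for all $N\ge1$.*

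*Proof.* Compute $\Gamma,\varepsilon_0$ by Lemma 1 and $n,K,M,c$ by Theorem 1. Take the $\lceil1/c\rceil$-fold product of $\mathcal E(\Gamma,n,K,M)$, and apply Theorems 1 and 2. ∎

**Corollary 1.** *For no constant $R$ is there an algorithm that approximates $\operatorname{cost}(\mathcal E)$ to within $R$ for all finite ensembles of equiprobable orthogonal bipartite pure states.*

*Proof.* In the first case of Theorem 3 the cost is zero. For the second, note that $\Phi_J\le J\rho$ for the separable state
$$\rho=\int|\phi\rangle\langle\phi|\otimes|\bar\phi\rangle\langle\bar\phi|\,d\phi.$$
Hence $\Phi_J$ increases the optimal success probability by a factor of at most $J$. The $s$-fold product of $\mathcal E$ therefore has cost at least $s$. Take $s>2R$. ∎

As in [3], discrimination is a two-turn game: the referee distributes a sample, and the players win by naming its label. The value of its $N$-fold parallel repetition is $\gamma^{(N)}$. The game obeys the parallel repetition conjecture if $\gamma^{(1)}<1$ implies exponential decay of $\gamma^{(N)}$.

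**Corollary 2.** *It is undecidable whether a given two-player LOCC discrimination game obeys the parallel repetition conjecture. This holds for orthogonal pure states with rational priors, under the promise that $\gamma^{(N)}<1$ for every $N$ and that $\gamma^{(N)}$ either tends to $1$ or decays exponentially.*

*Proof.* Choose a rational $s>0$ with $s<(1-s)\log(1+1/k)$. With probability $1-s$, draw from $\mathcal E(\Gamma,n,K,M)$. Otherwise draw a uniformly random two-qubit Bell state, placed in separate local subspaces. Each party can read the type of a sample without disturbing it.

With probability $s^N$ all samples are Bell states, which can then be identified with probability at most $2^{-N}$ [2]. Thus $\gamma^{(N)}<1$.

Let $N_1$ be the number of samples of the first type. If the machine halts, Theorem 2 leaves rank at least $2^{N-N_1}$ with probability tending to $1$. This suffices to identify the Bell states by teleportation.

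If the machine does not halt, ignore the Bell labels. Those samples are then maximally mixed and can be prepared locally. Theorem 1 gives
$$\gamma^{(N)}\le\mathbb E\,2^{-cN_1}=\bigl(s+(1-s)2^{-c}\bigr)^N.\qquad∎$$

## VI. Conclusion and discussion

For Bell states, the disappearance of nonlocality is governed by an entropy. For general orthogonal bipartite pure states it is undecidable, and no computable formula gives the entanglement rate needed to bring it about. The cause is that many samples can share one catalyst of unbounded dimension while each consumes only a fixed part of it.

Our ensembles span proper subspaces, and their dimension grows with the Turing machine. The proof does not settle the problem for complete bases or for a fixed dimension. It also does not show that two-way distillable entanglement is uncomputable, since a distillation protocol need not reveal the label of its input.

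## Appendix A: Hardness of the colouring game

We use two published results. Here $\operatorname{tr}$ is the normalized trace.

First, by [10] together with [11, Theorem 4.14 and Section 8] or [12], one can compute from a Turing machine a graph $\Gamma_0$ and a rational $\varepsilon_1>0$ with the following properties. If the machine halts, there are finite-dimensional projective measurements $\{E^y_c\}_{c\in\mathbb Z_3}$ with $E^y_cE^{y'}_c=0$ on every edge. Otherwise every family of finite-dimensional projective measurements satisfies
$$\sum_{\text{edges }yy'}\sum_c\operatorname{tr}(E^y_cE^{y'}_c)\ge\varepsilon_1.\tag{12}$$

Second, consider the game in which both players receive vertices, and must agree on equal vertices and disagree on adjacent ones. By [19], a finite-dimensional strategy with error at most $\epsilon$ on each such pair yields measurements for which the sum in (12) is at most $C\epsilon^{c_0}$. Here $c_0>0$ is universal and $C$ is computable from the graph.

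To construct $\Gamma$, first join one component of $\Gamma_0$ to each other component by one edge. Let $d$ exceed the maximum degree of the result. Take two copies of it and join each vertex $y$ to its twin by $d-\deg y$ parallel edges.

Suppose the machine halts. A direct sum over the six colour permutations makes all vertex projections have equal rank. We can then conjugate each component so that the measurements at the ends of its joining edge differ by a cyclic shift. Give the twin copy cyclically shifted colours.

Adjacent measurements commute, as observed by Ji [20]. Indeed, for distinct $c,c',c''$,
$$E^y_cE^{y'}_{c'}E^y_{c''}=E^y_c(\mathbb I-E^{y'}_c-E^{y'}_{c''})E^y_{c''}=0,$$
and the other off-diagonal blocks of $E^{y'}_{c'}$ vanish directly. For $x=(y,y')$, set $E^x_r=E^y_{r_1}E^{y'}_{r_2}$. Another direct sum over colour permutations gives (1).

Conversely, take a strategy for the colouring game of $\Gamma$ with error at most $\epsilon$ on every incidence. By dilation it is projective, with a pure state $\psi$. Let $A^{xy}_c$ and $B^y_c$ be the projections on which Alice and Bob assign colour $c$ to $y$. Then
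$$\sum_c\|(A^{xy}_c-B^y_c)\psi\|^2\le2\epsilon.$$
Let Alice answer a vertex $y$ by using a fixed edge $x_y\ni y$. On equal vertices the error is at most $\epsilon$. For an edge $x=yy'$, replace $A^{x_yy}_c\psi$ by $A^{xy}_c\psi$. The triangle inequality bounds the error by $(2\sqrt{2\epsilon}+\sqrt\epsilon)^2\le15\epsilon$.

If the machine does not halt, the two cited results now give a computable lower bound on $\epsilon$. Dividing it by $|\Xi|$ gives $\varepsilon_0$. This proves Lemma 1.

## Appendix B: Contraction of the Schatten norm

In this appendix, $C$ denotes constants computable from $\Gamma$. Write $1/p=1-\vartheta/2$, where $\vartheta\in(0,1)$ will be chosen below.

Normalize $\|\Psi\|_p=1$. The singular value decomposition gives $\Psi=V\rho^{1/p}W^\dagger$, with isometries $V,W$ and an invertible density matrix $\rho$. Put $\Psi(\zeta)=V\rho^{1-\zeta/2}W^\dagger$ and
$$N_0=\sup_{s\in\mathbb R}\mathbb E_\pi\|T_{xy}\Psi(is)\|_1,\qquad N_1=\sup_{s\in\mathbb R}\mathbb E_\pi\|T_{xy}\Psi(1+is)\|_2.$$
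The three-lines theorem for Schatten norms gives
$$\mathbb E_\pi\|T_{xy}\Psi\|_p\le N_0^{1-\vartheta}N_1^\vartheta.\tag{13}$$
Explicitly, choose a dual matrix of unit $2/\vartheta$-norm for each $T_{xy}\Psi$. Raise its singular values to the power $\zeta/\vartheta$, pair it with $T_{xy}\Psi(\zeta)$, and average over $\pi$.

Define
$$V_x=\sqrt{|\mathcal X|}\sum_r\Pi_{x,r}V,\qquad W_y=\sqrt{|\mathcal Y|}\sum_c\Pi'_{y,c}W,$$
$$\rho_x=\rho^{1/2}V_x^\dagger V_x\rho^{1/2},\qquad \rho'_y=\rho^{1/2}W_y^\dagger W_y\rho^{1/2}.$$
Both families $\rho_x$ and $\rho'_y$ average to $\rho$. The matrix $T_{xy}\Psi(\zeta)$ is a block pinching of $V_x\rho^{1-\zeta/2}W_y^\dagger$. Hence $N_1\le\sqrt{|\mathcal X||\mathcal Y|}$. Moreover, with $\rho'_{y,s}=\rho^{-is/2}\rho'_y\rho^{is/2}$,
$$\|T_{xy}\Psi(is)\|_1\le\Bigl\|\sqrt{\rho_x}\sqrt{\rho'_{y,s}}\Bigr\|_1\le\tfrac12(\operatorname{Tr}\rho_x+\operatorname{Tr}\rho'_y).$$
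Thus $N_0=1-\Delta$ for some $\Delta\ge0$.

For positive matrices, the Fuchs–van de Graaf inequality reads
$$\|A-B\|_1^2\le(\operatorname{Tr}A+\operatorname{Tr}B)^2-4\|\sqrt A\sqrt B\|_1^2.$$
Suppose the average defining $N_0$ equals $1-\Delta'$ at some $s$. Then $\|\rho_x-\rho'_{y,s}\|_1\le C\sqrt{\Delta'}$ on every incidence. By connectivity, all these matrices are within $C\sqrt{\Delta'}$ of their average $\rho$. Conjugation by $\rho^{is/2}$ fixes $\rho$, so letting $\Delta'\to\Delta$ gives
$$\|\rho_x-\rho\|_1,\ \|\rho'_y-\rho\|_1\le C\sqrt\Delta.$$

Take polar decompositions $V_x\rho^{1/2}=\tilde V_x\rho_x^{1/2}$ and $W_y\rho^{1/2}=\tilde W_y\rho_y'^{1/2}$. The Powers–Størmer inequality $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$ and the bound $\|W_y\|_\infty\le\sqrt{|\mathcal Y|}$ give
$$\bigl\|V_x\rho^{(1-is)/2}W_y^\dagger-\tilde V_x\rho^{(1-is)/2}\tilde W_y^\dagger\bigr\|_2\le C\Delta^{1/4}.$$

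Now consider the strategy with state $\rho^{(1-is)/2}$ and effects $\tilde V_x^\dagger\Pi_{x,r}\tilde V_x$ and $(\tilde W_y^\dagger\Pi'_{y,c}\tilde W_y)^{\mathsf T}$, completed arbitrarily to measurements. Its winning probability on $(x,y)$ is at least the squared $2$-norm of the pinching of $\tilde V_x\rho^{(1-is)/2}\tilde W_y^\dagger$. Therefore
$$N_1\le\sqrt{1-\varepsilon_0}+C\Delta^{1/4}.$$

Choose $\Delta_0\in(0,1)$ with $C\Delta_0^{1/4}\le\varepsilon_0/4$. If $\Delta\le\Delta_0$, the right side of (13) is at most $(1-\varepsilon_0/4)^\vartheta$. Otherwise it is at most $(1-\Delta_0)^{1-\vartheta}(|\mathcal X||\mathcal Y|)^{\vartheta/2}$. A sufficiently small rational $\vartheta$ makes both bounds less than $1$. This proves Lemma 2.

## Appendix C: Construction of the stopping times

Assume $\delta\le1$. Constants $C$ are computable from $\Gamma$, and constants $C'$ from $\Gamma,n,K$. Unless indicated otherwise, vector norms are Euclidean. The symbols $\overline{\mathbb E}$ and $\overline{\Pr}$ include an average over $j\in[N]$.

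### 1. The announcements

Let $X_j\in\mathbb R^{\mathcal K}$ have entries $X_j(e,w)=\mathbf 1[b_{j,e}=w]$, so that $\|X_j\|^2=3$. Put $\Lambda=K^{-1/2}$. For a finite random variable $Y$ jointly distributed with $b$, define
$$v(Y)=\sum_j\mathbb E\bigl\|\mathbb E[X_j|Y]-\mathbb EX_j\bigr\|^2.$$
The difference $v(Y)-\Lambda I(Y;b)$ is the expected change, on observing $Y$, of the following continuous function of the posterior $\nu$ of $b$:
$$\sum_j\|\mathbb E_\nu X_j\|^2+\Lambda H(\nu).$$

Given the past, choose $Z_s$ to maximize this difference. A maximizer exists by compactness and Carathéodory's theorem. Define its kernel arbitrarily for values of $b$ with probability zero. No further observation can improve on a maximizer. Hence, conditionally on any value of $F_s$,
$$v(Y)\le\Lambda I(Y;b)\qquad\text{for every }Y.\tag{14}$$

Comparison with a constant announcement gives $\Lambda I(Z_s;b|\text{past})\le\mathbb E\,v(Z_s)$. The martingales of the $X_j$ have total expected quadratic variation at most $3N$. Consequently,
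$$I(Z_0\cdots Z_T;\omega\,|\,t)\le\sum_sI(Z_s;b|\text{past})\le3\sqrt K\,N.\tag{15}$$
For the first inequality, compare the law of the $Z$'s given $(t,\omega)$ with $\prod_sQ(Z_s|\text{past})$, which is a distribution for each fixed $t$.

Extend $P_0$ by the same kernels. This preserves $D(Q\|P_0)$. Regard $Z_s$ as part of Bob's message, and call the two messages of round $s$ $M^A_s$ and $M^B_s$.

### 2. A small amount of side information

Let $L=|\mathcal K|\log n+3K$. We claim that there are sets $S_A,S_B\subset[N]$, each of size at most $N/L$, such that $h=(\xi,a_{S_A},b_{S_B})$ satisfies
$$\frac1N\sum_{j,s}\Bigl[I(M^A_s;b_j|h,\text{past})+I(M^B_s;a_j|h,\text{past})\Bigr]\le2L\delta.\tag{16}$$

Under $P_0$, Alice's message is independent of $b$ given $\xi$, $a_{S_A}$ and the past. For any fixed $S_A$, the chain rule and (6) therefore give
$$\sum_sI(M^A_s;b\,|\,\xi,a_{S_A},\text{past})\le\delta N.$$
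Order the samples randomly. Let $S_B$ be an initial segment whose length is uniform in $\{0,\dots,\lceil N/L\rceil-1\}$. The chain rule over samples bounds the expected contribution of Alice's messages to (16) by $L\delta$. Choose $S_A$ independently in the same way and argue symmetrically. Some choice of the two sets then satisfies (16).

Fix this choice. Note that $H(h)\le(\log|\Xi|+1)N$.

Let $\mathcal G_s=(h,F_s)$ and $\mathcal G_{s-1/2}=(h,F_{s-1},M^A_s)$. Suppressing $j$, define the martingales
$$\theta_s=\mathbb E[X_j|F_s],\qquad \theta'_s=\mathbb E[X_j|\mathcal G_s],\qquad \mu_s(\kappa',z')=Q(a_{j,\kappa'}=z'|\mathcal G_s)-\frac1n.$$
The last two are also defined at half-integer times.

### 3. Initial and final values

Every distribution $\nu$ on $\{0,1\}^K$ satisfies
$$\|\nu\|^2\le\|\nu\|_\infty\le\frac{1+D(\nu\|\mathrm{uniform})}{K}.$$
By (6), $b_e$ and $a_\kappa$ agree with the guessed label almost surely. Given $\mathcal G_T$, the unopened entries of $b$ have expected joint divergence from uniform at most $\delta N+3\sqrt KN+H(h)$, by (6) and (15). Given $F_0$, the whole of $b$ has expected divergence at most $\delta N+3\sqrt KN$. Divergence from a product distribution is superadditive, so
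$$\overline{\mathbb E}\|\theta'_T-\mathbf 1_\kappa\|^2\le CK^{-1/2},\qquad \overline{\mathbb E}\|\theta_0\|_\infty\le CK^{-1/2}.\tag{17}$$

The $Z$'s are generated from $(t,b)$, and $U_m$ is a product distribution. We can therefore condition on $b$ in (6), add the $Z$'s without changing any posterior, and then discard $b$ by convexity. This gives
$$\mathbb E\,D\Bigl(Q(\xi|F_T)\,\Big\|\prod_j\mathrm{uniform}(\mathcal C_j)\Bigr)\le\delta N.\tag{18}$$
The same argument, conditioning also on $\xi$ and $a_{S_A}$ and using Pinsker's inequality, gives
$$\sum_{j\notin S_A}\mathbb E\sum_{\kappa'\ne\kappa}\|\mu_T(\kappa',\cdot)\|_1^2\le2\delta N.\tag{19}$$

### 4. The side information gives almost no head start

Let $\Delta_s$ and $\Delta'_s$ be the increments of $\theta$ and $\theta'$ over the whole of round $s$. Put
$$A_s=\mathbb E[\theta'_{s-1}|F_s]-\theta_{s-1},\qquad\text{so that}\qquad \Delta_s=A_s+\mathbb E[\Delta'_s|F_s].$$

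Condition on $F_{s-1}$. Draw $Y$ from the law of $(M^A_s,M^B_s)$ given $h$, independently of $b$ given $h$. Then $v(Y)=\sum_j\mathbb E\|A_s\|^2$, while
$$I(Y;b)\le I(Y;h)=I(M^A_sM^B_s;h).$$
Applying (14) and summing over the rounds gives
$$\overline{\mathbb E}\sum_s\|A_s\|^2\le\Lambda H(h)/N\le CK^{-1/2}.\tag{20}$$

Conditionally on $F_{s-1}$, we have
$$\mathbb E\|\Delta'_s-\Delta_s\|^2=\mathbb E\|\Delta'_s\|^2-\mathbb E\|\Delta_s\|^2+2\mathbb E\langle A_s,\Delta_s\rangle.$$
Let $\tau$ be any stopping time of $(F_s)$, possibly depending on $j$. Since $\theta_\tau=\mathbb E[\theta'_\tau|F_\tau]$, summing over $s>\tau$ gives
$$\begin{aligned}
\overline{\mathbb E}\|\theta'_\tau-\theta_\tau\|^2+\overline{\mathbb E}\sum_{s>\tau}\|\Delta'_s-\Delta_s\|^2
&=\overline{\mathbb E}\|\theta'_T-\theta_T\|^2+2\overline{\mathbb E}\sum_{s>\tau}\langle A_s,\Delta_s\rangle\\
&\le CK^{-1/4}.
\end{aligned}\tag{21}$$
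The last step uses (17), (20) and the Cauchy–Schwarz inequality.

Now let $\tau=\tau_j$ be the first $s$ at which some entry $\theta_s(\hat\kappa)$ is at least $1-\eta$. Such a time exists because $\theta_T(\kappa)=1$. Break ties by a fixed rule, and let $\hat e_j$ be the first component of $\hat\kappa$.

We have $\mathbb E\theta'_T(\hat\kappa)\ge1-\eta$. Together with (17), this gives
$$\overline{\Pr}(\hat\kappa\ne\kappa)\le C\eta,\qquad \overline{\Pr}(\tau=0)\le C\eta.\tag{22}$$
This proves the first assertion of Lemma 4.

For $\tau\ge1$, write
$$\theta'_{\tau-1}-\theta_{\tau-1}=(\theta'_\tau-\theta_\tau)-(\Delta'_\tau-\Delta_\tau).$$
Apply (21) at $\tau$ to the first term and at time $0$ to the second. Since $\theta_{\tau-1}(\hat\kappa)<1-\eta$, Markov's inequality shows that
$$\tau\ge1\quad\text{and}\quad\theta'_{\tau-1}(\hat\kappa)\le1-\eta/2,\tag{23}$$
except with probability at most $C\eta+CK^{-1/4}/\eta^2\le C\eta$.

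### 5. The mode is still hidden

For each $(\kappa',z')$, the product rule for martingales gives
$$\mu_s(1-\theta'_s)=\mathbb E\Bigl[\mu_T(1-\theta'_T)+\sum\Delta\mu\,\Delta\theta'\Bigm|\mathcal G_s\Bigr].$$
Here $\mu$ is evaluated at $(\kappa',z')$, $\theta'$ is evaluated at $\kappa'$, and the sum runs over the half-steps after $s$. The absolute value of the left side is at most $\mathbb E[\Omega|\mathcal G_s]$, where
$$\Omega=\sum_{\kappa',z'}\Bigl(|\mu_T|(1-\theta'_T)+\sum_{\text{all half-steps}}|\Delta\mu||\Delta\theta'|\Bigr).$$

The terminal term vanishes at $\kappa'=\kappa$. At the other addresses it is controlled by (19), provided $j\notin S_A$.

By (16) and Pinsker's inequality, the averaged expected quadratic variation of $\theta'$ on Alice's steps is at most $C'\delta$. The same holds for $\mu$ on Bob's steps. Both martingales have total expected quadratic variation at most $C'$. The Cauchy–Schwarz inequality now gives
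$$\overline{\mathbb E}\bigl[\Omega\,\mathbf 1_{j\notin S_A}\bigr]\le C'\sqrt\delta.$$

By Doob's maximal inequality and Markov's inequality, the following statements hold together, except with probability $1/L+C'\delta^{1/4}$:

- $|\mu_s|(1-\theta'_s)\le\delta^{1/4}$ for all times and entries;
- each step of Alice changes each entry of $\theta'$ by at most $\delta^{1/4}$;
- each step of Bob changes each entry of $\mu$ by at most $\delta^{1/4}$.

Suppose also that (23) holds and $\delta^{1/4}\le\eta/4$. Then $1-\theta'_{\tau-1/2}(\hat\kappa)\ge\eta/4$. It follows that $|\mu_{\tau-1/2}(\hat\kappa,z')|\le4\delta^{1/4}/\eta$, and hence
$$|\mu_\tau(\hat\kappa,z')|\le5\delta^{1/4}/\eta.$$

Choose $\delta_0$ so that $C'\delta_0^{1/4}\le\eta$ and $5n\delta_0^{1/4}\le\eta^2$. Since $1/L\le\eta$ and $z_j=a_{j,\kappa}$, (22) gives
$$\overline{\mathbb E}\bigl\|Q(z_j=\cdot\,|\mathcal G_\tau)-\mathrm{uniform}\bigr\|_1\le C\eta.\tag{24}$$
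This proves the second assertion.

### 6. The questions are still hidden

Let $q(x,y,z)$ be the law of $(\xi_j,z_j)$ given $F_{\tau_j}$ and $(\xi_i)_{i\prec j}$. Since $\mathcal G_\tau$ contains all of $\xi$, (24) gives
$$\overline{\mathbb E}\sum_{x,y,z}\bigl|q(x,y,z)-q_j(x,y)/n\bigr|\le C\eta.$$

Let $\tilde q$ be the corresponding law when $\xi_j$ is replaced by a fresh uniform element of $\mathcal C_j$. The order $\prec$ is determined by $F_T$, so we may expand (18) by the chain rule in that order. Pinsker's inequality and convexity then give
$$\overline{\mathbb E}\|q-\tilde q\|_1\le\sqrt{2\delta}\le\eta.$$

By the shape of the cells, $\tilde q(x,y,1)$ depends only on $x$, and $\tilde q(x,y,0)$ depends only on $y$. Thus, in expected $\ell_1$-distance on $\Xi$, $q_j$ is within $Cn\eta$ of a function of $x$ and also of a function of $y$. Since $\Gamma$ is connected,
$$\overline{\mathbb E}\|q_j-\pi\|_1\le Cn\eta.$$
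Finally, $D(q_j\|\pi)\le2|\Xi|\,\|q_j-\pi\|_1$. This proves the third assertion and completes the proof of Lemma 4.
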